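\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem,xspace}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ED}{\mathbb{E}_{\mathcal{D}}}
\newcommand{\ES}{\widehat{\mathbb{E}}}
\newcommand{\ET}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\adaact}{\textsc{AdaAct}\xspace}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Generalization from Stable Activations:\\
Width-Free Bounds for AdaAct in Two-Layer ReLU Networks}
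\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\adaact divides the gradient of each weight by the root mean square of the activation that feeds it. It was proposed on the premise that this keeps activations small and thereby improves generalization. We prove three forms of this premise for two-layer ReLU networks with the squared loss and bounded labels. Each holds at every width, and each fails for SGD.

First, take any interpolating minimum that is mean-square linearly stable under \adaact with full-sample variances. After its low-variance neurons are pruned, its truncated squared test error is $O(\sqrt{B^3d\log n/n}+B^2\epsilon)$ for every data distribution. Here $n$ is the sample size, $d$ the input dimension, $\epsilon$ the damping, and $B$ is of the order of batch size over learning rate at fixed momentum. Without momentum, the sample size $dB^3$ is sharp up to a logarithm, while SGD has stable minima that memorize arbitrarily large samples.

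Second, pruning is unnecessary if the inputs are bounded, there is no damping, and the minimum satisfies the balance condition of weight decay. Dividing by the $p$-th power of the variance, $p\le1/2$, then gives truncated absolute error of order $n^{-p/(2-2p)}$, up to factors polynomial in $d$ and $\log n$. This exponent is sharp, so the square root is the smallest power that gives the rate $n^{-1/2}$.

Third, with injected label noise, we bound the activations and the generalization gap of the pruned network along the nonlinear trajectory, with momentum and moving-average variances. The weight norm enters only through its product with $1-\beta_2+1/T$, where $\beta_2$ is the averaging factor and $T$ the number of steps.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Adaptive optimizers such as Adam~\cite{kingma} rescale the coordinates of the gradient, and this rescaling has often been blamed for poor generalization~\cite{wilson}. Controlling a network's activations, by normalization or by a penalty, often helps generalization~\cite{ioffe,littwin}. Seung, Lee and Ko~\cite{seung} joined the two ideas in \adaact, which sets each learning rate from the variance of an activation. In their experiments it produces smaller activation variances than SGD or Adam, matches the test accuracy of tuned SGD, and suffers less than SGD when batch normalization is removed. Their explanation has two steps: activation adaptation stabilizes activations, and stable activations generalize.

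Their analysis leaves both steps open. It assumes that the activations are bounded. Its bound on the distance between runs on neighboring datasets still contains the difference of the two preconditioners, which is assessed only empirically, and the bound shows no advantage over SGD.

We prove both steps for two-layer ReLU networks by asking which networks a noisy optimizer can stay near. For SGD this approach is known to fail: once neurons have biases, even the flattest minima can memorize the data~\cite{wen}. A short calculation shows why \adaact is different. Suppose that a neuron memorizes one of $n$ training points, with activation $z$ there and outgoing weight $1/z$. The squared gradient norm at that point is of order $z^2+z^{-2}$, which is harmless at $z=1$. But the root mean square activation is only $z/\sqrt n$. In the metric of \adaact, the squared gradient norm is therefore of order
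\[
 z\sqrt n+z^{-2}\ \ge\ n^{1/3}\qquad\text{for every }z>0.
\]
At a fixed learning rate and large $n$, no rescaling makes such a neuron stable. We turn this observation into bounds that cover all stable minima.

Our contributions are as follows. All concern two-layer ReLU networks trained on the squared loss with labels in $[-1,1]$, and test errors are truncated at $1$.
\begin{itemize}[leftmargin=*]
\item We give a sharp criterion for generalization at linearly stable interpolating minima, with variances computed on the full sample. Suppose that gradients are divided by $\psi(v)$, where $v$ is the activation variance and both $\psi(v)$ and $v/\psi(v)$ are nondecreasing. After pruning, the squared test error is $O(B^2\psi(d\log n/(nB)))$, for every width and every distribution (Theorem~\ref{thm:pruned}). If the same quantity without the logarithm exceeds a constant, stable memorizing minima exist, assuming no momentum and mild side conditions (Theorem~\ref{thm:lower}). The threshold is $n\approx dB^3$ for undamped \adaact and is infinite for SGD.
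\item For stable minima that satisfy the balance condition of weight decay, with bounded inputs and $\psi(v)=v^p$, we bound the error of the unpruned network. The exponent of $n$ is exactly $-p/(2-2p)$ for $p\le1/2$ (Theorem~\ref{thm:balanced}). This gives a statistical role to the square root, which was selected empirically in~\cite{seung}.
\item With injected label noise, we dispense with linearization, interpolation and full-sample variances. We bound the activations and the generalization gap of the pruned iterates from any initialization, in terms of the training loss and a weight-norm term multiplied by $1-\beta_2+1/T$ (Theorem~\ref{thm:trajectory}). SGD with the same noise can memorize forever (Proposition~\ref{prop:sgd}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Activation-based Preconditioning.}
KFAC~\cite{martens} and FOOF~\cite{benzing} precondition with the activation covariance, and \adaact~\cite{seung} uses the square root of its diagonal. The generalization analysis in~\cite{seung} follows the algorithmic stability approach of~\cite{hardt}. Vary et al.~\cite{vary} obtain effective-dimension bounds for multipass SGD with a fixed preconditioner. The effect studied here arises because the preconditioner depends on the learned neurons.

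\paragraph{Stable Minima.}
Mean-square linear stability was proposed as a model of how SGD selects minima in~\cite{wumae} and developed in~\cite{maying}. Wu and Su~\cite{wusu} showed that it bounds the Hessian trace, and deduced width-free generalization for two-layer ReLU networks without biases on spherically uniform inputs. With biases, Wen, Li and Ma~\cite{wen} constructed interpolators of minimal trace that do not generalize. For full-batch gradient descent, stability bounds a path norm weighted by the activity of each neuron~\cite{mulayoff,nacson}. This gives good rates in one dimension~\cite{qiao}, but Liang et al.~\cite{liang} proved a curse of dimensionality caused by rarely active neurons. To our knowledge, Theorem~\ref{thm:pruned} is the first bound derived from linear stability that is free of the width, polynomial in the dimension, and valid for every input distribution.

Our stability inequality extends the argument of~\cite{wusu} to momentum, using generating functions as in~\cite{velikanov}. Stability with a frozen preconditioner was considered in~\cite{cohen}. Our memorizing networks adapt those of~\cite{wen,liang}, and the failure of flatness for SGD is their discovery.

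\paragraph{Noise, Sparsity and Compression.}
Near a manifold of minima and at small learning rates, label noise makes SGD reduce the Hessian trace~\cite{blanc,damian}. It makes Adam reduce the sum of the square roots of the Hessian's diagonal entries~\cite{liwenlyu}. Large steps have been observed to produce sparse features~\cite{andriushchenko}. Our trajectory argument is a finite-time version, in a moving metric, of Yaida's fluctuation--dissipation relation~\cite{yaida}. Bounding the error of a compressed network follows~\cite{arora}, and~\cite{barsbey} derives compressibility from assumed heavy tails of the weights. Capacity bounds involving activation second moments were proved for dropout in~\cite{mianjy}, under a condition on the input distribution.

\section{Preliminaries}
\label{sec:prelim}
We fit a two-layer ReLU network of arbitrary width $m$,
\[
 f_\theta(x)=\sum_{j=1}^m a_jh_j(x),\qquad h_j(x)=\max\{\ip{w_j,x},0\},\qquad \theta=(a_j,w_j)_{j=1}^m,
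\]
to a training set $S=\{(x_i,y_i)\}_{i=1}^n$ with the loss $\frac12(f_\theta(x)-y)^2$. The derivative of the ReLU at zero is taken to be zero. We call $\theta$ an \emph{interpolator} if $f_\theta(x_i)=y_i$ for all $i$. A \emph{subnetwork} is obtained by deleting some of the neurons.

\subsection{Notations}
We write $\ES$ for the average over $S$ and $\ED$ for the expectation over a fresh example from the data distribution $\mathcal D$. For a positive definite matrix $A$, let $\norm{z}_A^2=z^\top Az$. The letter $C$ denotes an absolute constant that may change from line to line. We set
\[
 \ell_f(x,y)=\min\{|f(x)-y|,1\},\qquad \varrho=\frac{d\log n}{n},\qquad v_j=\ES\,h_j^2 .
\]
As in~\cite{seung}, the uncentered second moment $v_j$ is called the \emph{variance} of neuron $j$.

\subsection{Assumptions}
\begin{enumerate}[label=\textbf{A\arabic*}.,ref=A\arabic*,leftmargin=*]
\item\label{as:data} The $n\ge2$ examples are drawn independently from a distribution $\mathcal D$ on $\R^d\times[-1,1]$. The first coordinate of $x$ equals $1$, so every neuron has a bias.
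\item\label{as:rule} The \emph{adaptation rule} $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing, is positive on $(0,\infty)$, and satisfies $1\le\psi(1)\le2$. The function $v/\psi(v)$ is nondecreasing on $(0,\infty)$.
\end{enumerate}
These assumptions hold throughout. \adaact is the rule $\psi(v)=\sqrt v+\epsilon$ with damping $\epsilon\in[0,1]$, and SGD is the rule $\psi\equiv1$. All powers $v^p$ with $p\in[0,1]$ are allowed. We assume no upper or lower bound on the activations.

\section{Algorithm}
\label{sec:algo}
Algorithm~\ref{alg:adaact} is the method of~\cite{seung} with a general rule and optional label noise. We omit bias correction and weight decay. The latter appears only as the source of the balance condition in Section~\ref{sec:root}. The \emph{input} of the parameter $a_j$ is $h_j(x)$, and the input of $(w_j)_l$ is the coordinate $(x)_l$.

\begin{algorithm}[ht]
\caption{\adaact with rule $\psi$}
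\label{alg:adaact}
\textbf{Require}: learning rate $\eta>0$, batch size $b$, $\beta_1,\beta_2\in[0,1)$, noise level $s\ge0$\\
\textbf{Initialize}: $\theta_1$, $\mathbf m_0=0$, $V_0=0$
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Draw uniform indices $i_1,\dots,i_b$ and uniform $\xi_1,\dots,\xi_b\in\{\pm s\}$, all independently.
\STATE For each parameter, let its entry of $A_t$ be the batch average of its squared input at $\theta_t$.
\STATE $V_t=\beta_2V_{t-1}+(1-\beta_2)A_t$, \quad $P_t=\diag(\psi(V_t))$
\STATE $\mathbf g_t=\frac1b\sum_{k=1}^b\bigl(f_{\theta_t}(x_{i_k})-y_{i_k}-\xi_k\bigr)\nabla_\theta f_{\theta_t}(x_{i_k})$
\STATE $\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t$, \quad $\theta_{t+1}=\theta_t-\eta P_t^{-1}\mathbf m_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Linearization.}
Let $s=0$ and let $\theta$ be an interpolator. Let $P$ be the preconditioner built from full-sample variances at $\theta$. Its entry for $a_j$ is $\psi(v_j)$, and its block for each $w_j$ is
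\[
 Q=\diag\bigl(\psi(\ES\,(x)_l^2)\bigr)_{l=1}^d .
\]
These are the variances that $V_t$ estimates when $\beta_2$ is close to $1$. If an entry of $P$ is zero, the corresponding derivative of $f_\theta$ vanishes on all of $S$. We omit such coordinates and read $0/0$ as $0$.

All loss gradients vanish at $\theta$, so the dependence of $P$ on the parameters has no first-order effect. The linearized dynamics of a perturbation $\Delta_t$ are
\begin{equation}\label{eq:linear}
 \mathbf m_t=\beta_1\mathbf m_{t-1}+\frac{1-\beta_1}{b}\sum_{k=1}^b\ip{\nabla_\theta f_\theta(x_{i_k}),\Delta_t}\nabla_\theta f_\theta(x_{i_k}),
 \qquad \Delta_{t+1}=\Delta_t-\eta P^{-1}\mathbf m_t ,
\end{equation}
with $\mathbf m_0=0$. If a training point lies on a kink, we take~\eqref{eq:linear} as a definition.

\begin{definition}[cf.~\cite{wumae,wusu}]\label{def:stable}
An interpolator is \emph{stable} if $\sup_t\E\norm{\Delta_t}^2<\infty$ in~\eqref{eq:linear} for every $\Delta_1$.
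\end{definition}

\paragraph{Hyperparameters.}
The learning rate, batch size and momentum enter our bounds on stable interpolators through
\[
 B=\frac2\eta\max\Bigl\{b,\ \frac{1+\beta_1}{1-\beta_1}\Bigr\}.
\]
We assume $B\ge1$. For $\beta_1=0.9$ and $b\ge19$, we have $B=2b/\eta$.

\paragraph{Preconditioned Gradient Norm.}
For a training point $x$, define
\begin{equation}\label{eq:K}
 K(x)=\norm{\nabla_\theta f_\theta(x)}_{P^{-1}}^2
 =\sum_j\frac{h_j(x)^2}{\psi(v_j)}+\norm{x}_{Q^{-1}}^2\sum_ja_j^2\,\one\{h_j(x)>0\}.
\end{equation}
The bias coordinate gives $\norm{x}_{Q^{-1}}^2\ge1/\psi(1)\ge1/2$. By the arithmetic--geometric mean inequality, every set $J$ of neurons with $\psi(v_j)\le D$ for all $j\in J$ satisfies
\begin{equation}\label{eq:tail}
 \sum_{j\in J}|a_j|h_j(x)\le\sqrt{D/2}\;K(x).
\end{equation}
Thus, for a given value of $K$, neurons of low variance contribute little in total, however many there are. For SGD, $D$ cannot be taken below $1$.

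\section{Analysis of AdaAct}
\label{sec:analysis}

\subsection{Activation Analysis}
\begin{theorem}\label{thm:activation}
Every stable interpolator satisfies $\ES K\le B$ and $\ES K^2\le B^2$. In particular,
\[
 \sum_{j=1}^m\frac{v_j}{\psi(v_j)}\le B .
\]
\end{theorem}
For SGD this bounds the sum of the variances. For undamped \adaact it bounds the sum of their square roots, so the average variance is at most $B^2/m$ and only $B/\tau$ neurons can have $\sqrt{v_j}>\tau$. The proof is in Appendix~\ref{proof:activation}.

\subsection{Generalization Analysis}
A neuron that is inactive on $S$ affects neither interpolation nor stability, yet it can spoil test predictions. Any bound for all stable interpolators must deal with such neurons. We first do so by pruning.

\begin{theorem}\label{thm:pruned}
With probability at least $1-1/n$ over $S$, the following holds for all rules, hyperparameters and widths. Let $\theta$ be a stable interpolator, and let $f$ be its subnetwork of neurons with $v_j>\varrho/B$. Then
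\[
 \ED\,\ell_f^2\ \le\ C\,B^2\,\psi\Bigl(\frac{d\log n}{nB}\Bigr).
\]
\end{theorem}
The proof is in Appendix~\ref{proof:pruned}. Apart from the logarithm, the same quantity determines when generalization fails.

\begin{theorem}\label{thm:lower}
Let $\beta_1=0$, $d\ge3$ and $n\ge bd$, and suppose that $v/\psi(v)\to0$ as $v\to0$. If
\[
 B^2\,\psi\Bigl(\frac{d}{nB}\Bigr)\ge64,
\]
then there is a distribution with $y\equiv1$ for which, almost surely, some stable interpolator has $\ED\,\ell_f^2\ge9/10$ for every one of its subnetworks $f$.
\end{theorem}
The proof is in Appendix~\ref{proof:lower}. Substituting the two rules of interest gives the following comparison.

\begin{corollary}\label{cor:main}
For \adaact, with probability at least $1-1/n$, every stable interpolator pruned as in Theorem~\ref{thm:pruned} satisfies
\[
 \ED\,\ell_f^2\le C\Bigl(\sqrt{\frac{B^3d\log n}{n}}+B^2\epsilon\Bigr).
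\]
For $\beta_1=0$ and $d\ge3$, the conclusion of Theorem~\ref{thm:lower} holds for \adaact whenever $bd\le n\le dB^3/4096$. It holds for SGD for every $n\ge bd$, provided that $B\ge8$.
\end{corollary}

Good stable interpolators exist as well. Without momentum, any interpolator with $\max_iK(x_i)\le2/\eta$ is stable (Lemma~\ref{lem:sufficient}), and it remains stable when padded with inactive neurons. On the distribution of Theorem~\ref{thm:lower}, the single neuron with $w=e_1$ and $a=1$ has zero test error and $K\le3$. It is stable for both optimizers when $\eta\le2/3$. The optimizers differ in whether bad stable interpolators also exist.

\subsection{The Role of the Square Root}
\label{sec:root}
With decoupled weight decay $\lambda>0$, a rest point of the full-batch method satisfies $\nabla\widehat L(\theta)+\lambda P\theta=0$, where $\widehat L$ is the training loss. Homogeneity gives $\ip{w_j,\nabla_{w_j}\widehat L}=a_j\partial_{a_j}\widehat L$, so $\norm{w_j}_Q^2=\psi(v_j)a_j^2$. For continuous $\psi$, this identity passes to limits of rest points as $\lambda\to0$. We call $\theta$ \emph{balanced} if
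\[
 \norm{w_j}_Q^2\le\psi(v_j)\,a_j^2\qquad\text{for all }j.
\]
Balance alone does not bound the weights. Together with stability, it removes the need for pruning.

\begin{theorem}\label{thm:balanced}
Let $\psi(v)=v^p$ with $p\in[0,1/2]$, and put $\gamma=p/(2-2p)$. Fix the hyperparameters.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $p>0$ and fix $R\ge1$. With probability at least $1-2/n$, the following holds. If $Q$ is invertible and $\norm{x}_{Q^{-1}}\le R$ on the support of $\mathcal D$, then every balanced stable interpolator, of any width, satisfies
\[
 \ED\,\ell_{f_\theta}\le C\,R^{1+2\gamma}\,d\log n\cdot\frac{B^{1+\gamma}}{n^{\gamma}} .
\]
\item Let $\beta_1=0$, $n\ge b$ and $d\ge1+24\log n$. There is a distribution with constant labels and $\norm{x}_{Q^{-1}}=\sqrt2$ on its support for which, with probability at least $1-1/n$, some balanced stable interpolator satisfies
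\[
 \ED\,\ell_{f_\theta}\ge\frac1{75}\min\Bigl\{1,\ \frac{B^{1+\gamma}}{n^{\gamma}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}
At $p=1/2$ the upper bound is $CR^2B^{3/2}d\log n/\sqrt n$. For $p<1/2$, part (ii) excludes every bound of the form $\mathrm{poly}(R,B,d,\log n)/\sqrt n$. The reason is as follows. If neuron $j$ is active on a fraction $q_j$ of the sample, stability and balance bound a path norm with weights $q_j^{1-\gamma}$. The sampling error of that neuron scales as $q_j^{1/2}$, and the two exponents agree at $p=1/2$. The proof is in Appendix~\ref{proof:balanced}.

\subsection{Trajectory Analysis}
We now analyze Algorithm~\ref{alg:adaact} itself, with $\psi(v)=\sqrt v+\epsilon$, $\epsilon\in(0,1]$ and label noise $s>0$. Fix $S$ and a horizon $T$. Let $\E$ be the expectation over the algorithm's randomness, and let $\ET$ also average over $t\in\{1,\dots,T\}$. Define
\[
 \bar L=\ET\,\ES(f_{\theta_t}-y)^2,\qquad M=\max_{1\le t\le T}\E\norm{\theta_{t+1}}_{P_t}^2,
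\]
\[
 B_T=\frac{b}{(1-\beta_1)^2s^2\eta}\Bigl[4\bigl(\bar L+\sqrt{\bar L}\bigr)+\frac M\eta\Bigl(1-\beta_2+\frac1T\Bigr)\Bigr].
\]
Write $V_{t,j}$ for the entry of $V_t$ that belongs to $a_j$. Let $f_t^\tau$ be the subnetwork of $f_{\theta_t}$ formed by the neurons with $\sqrt{V_{t-1,j}}>\tau$. This pruning uses only the optimizer's own state.

\begin{theorem}\label{thm:trajectory}
In the setting above, every training set, width and initialization satisfies
\[
 \ET\sum_{j=1}^m\max\bigl\{\sqrt{V_{t,j}}-\epsilon,\,0\bigr\}\le2B_T .
\]
Let $\tau=\max\{\varrho^{2/3},(1-\beta_2)^{2/3},\epsilon\}$. With probability at least $1-1/n$ over $S$, simultaneously for all widths, initializations, hyperparameters and horizons,
\[
 \ET\,\bigl|\ED\,\ell_{f_t^\tau}-\ES\,\ell_{f_{\theta_t}}\bigr|
 \le C(1+B_T)\Bigl[\Bigl(\frac{d\log n}{n}\Bigr)^{1/3}+(1-\beta_2)^{1/3}+\sqrt\epsilon\Bigr].
\]
\end{theorem}
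No convergence is assumed. If $\bar L\le1$ and $M(1-\beta_2+1/T)\le\eta$, then $B_T\le9b/((1-\beta_1)^2s^2\eta)$, however large $M$ is. The proof, in Appendix~\ref{proof:trajectory}, uses a property of activation-based preconditioners: $P_t$ does not depend on the current labels. SGD has no such guarantee.

\begin{proposition}\label{prop:sgd}
Let $\psi\equiv1$, $b=1$, $\beta_1=0$, $\eta\le1/8$ and $s\le1/2$. Let $x=(1,u,u^2)$ with $u$ uniform on $[0,1]$, and let $y\equiv1$. For every $n$, almost surely, there is an initialization from which the iterates are uniformly bounded and, at all times, have error at most $s$ on every training point, while every subnetwork $f$ has $\ED\,\ell_f\ge9/10$.
\end{proposition}
The proof is in Appendix~\ref{proof:sgd}.

\section{Conclusions}
\label{sec:conclusion}
In two-layer ReLU networks, activation adaptation lets the learning rate limit how many neurons matter. This yields generalization bounds for pruned or balanced stable minima, and for pruned iterates under label noise, in settings where SGD can memorize.

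The results have limits. We do not prove that \adaact reaches a stable interpolator, or that $\bar L$ and $M$ stay small. We do not know whether the exponent $1/3$ in Theorem~\ref{thm:trajectory} is sharp. The bounds describe scaling and are numerically uninformative at the CIFAR setting of~\cite{seung}, where $B=2560$.

Finally, Definition~\ref{def:stable} alone cannot give such a bound with two hidden layers. Take $x=(1,u,u^2)$ with $u$ uniform, and independent fair labels in $\{0,1\}$. Put $h_i=\max\{1-\Lambda(u-u_i)^2,0\}$ with $\Lambda$ large. Then $\max\{1-2\sum_{i:y_i=0}h_i,0\}$ interpolates. On $S$, only the output weight and the bias of the top neuron have nonzero derivatives. So $K\le4$ whenever at least a third of the labels equal $1$, and the network is stable for $\eta\le1/2$ and $\beta_1=0$. A theory for deeper networks has to account for neurons hidden behind inactive gates.

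\appendix

\section{Proof of Theorem~\ref{thm:activation}}
\label{proof:activation}
Write $\beta=\beta_1$, $c=\eta(1-\beta)$ and $\mu=(1-\beta)/(1+\beta)$. Put $g_i=P^{-1/2}\nabla_\theta f_\theta(x_i)$, so that $\norm{g_i}^2=K(x_i)$. Let $H=\frac1n\sum_ig_ig_i^\top$, and let $H_t=H+Z_t$ be the corresponding batch average. Note that $\tr H=\ES K$. After replacing $\Delta_t$ by $P^{1/2}\Delta_t$, equation~\eqref{eq:linear} becomes
\begin{equation}\label{eq:second}
 \Delta_{t+1}=(1+\beta)\Delta_t-\beta\Delta_{t-1}-c(H+Z_t)\Delta_t,\qquad \Delta_0=\Delta_1 .
\end{equation}

\paragraph{The mean.}
For an eigenvalue $h\ge0$ of $H$, let $\zeta_1,\zeta_2$ be the roots of $\zeta^2-(1+\beta-ch)\zeta+\beta$. If $ch>2(1+\beta)$, one root is below $-1$ and the other is nonpositive. The scalar solution that starts from two equal nonzero values then has a nonzero component along the first root. So $\E\Delta_t$ is unbounded for some $\Delta_1$, contradicting stability. Hence
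\begin{equation}\label{eq:top}
 \norm H\le\frac{2(1+\beta)}{c}=\frac{2}{\eta\mu},
\end{equation}
and all roots lie in the closed unit disc.

\paragraph{The second moment.}
Let $U_k(h)=\sum_{i=0}^k\zeta_1^i\zeta_2^{k-i}$. This is a polynomial in $h$, bounded by $k+1$ in absolute value on the spectrum of $H$. Write $U_k=U_k(H)$. If $\bar\Delta_t$ solves~\eqref{eq:second} with $Z_t=0$ and the same initial data, then
\[
 \Delta_t=\bar\Delta_t-c\sum_{t'=1}^{t-1}U_{t-1-t'}Z_{t'}\Delta_{t'} .
\]
Choose $\Delta_1$ independently of the batches and uniformly among scaled basis vectors, so that $\E\Delta_1\Delta_1^\top=I$. By stability, the matrices $X_t=\E\Delta_t\Delta_t^\top$ are bounded. The vectors $Z_t\Delta_t$ are martingale differences, so cross terms vanish and
\[
 X_t\succeq c^2\sum_{t'=1}^{t-1}U_{t-1-t'}\,\mathcal N(X_{t'})\,U_{t-1-t'},\qquad \mathcal N(Y)=\E[Z_1YZ_1].
\]
For $\omega\in(0,1)$, define
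\[
 X=\sum_{t\ge1}\omega^{t-1}X_t,\qquad \mathcal G(Y)=c^2\sum_{k\ge0}\omega^{k+1}U_kYU_k .
\]
Then $X\succeq I$ and $X\succeq\mathcal G\mathcal N(X)$. Both maps preserve the semidefinite order, and every symmetric $Y$ satisfies $-\norm YX\preceq Y\preceq\norm YX$. The powers of $\mathcal G\mathcal N$ are therefore bounded on symmetric matrices, and its spectral radius is at most $1$.

In an eigenbasis of $H$, the map $\mathcal G$ multiplies the entry belonging to eigenvalues $h,h'$ by
\[
 G(h,h')=c^2\omega\sum_{k\ge0}\omega^kU_k(h)U_k(h')
 =\frac{c^2\omega\,(1-\omega^2\beta^2)}{\prod_{i,j\in\{1,2\}}(1-\omega\zeta_i\zeta_j')}.
\]
For distinct roots this follows by summing four geometric series, and the general case follows by continuity. The factors in the denominator are positive or occur in nonzero conjugate pairs, so $G(h,h')>0$. Thus $\mathcal G$ is self-adjoint and positive definite for the Frobenius inner product. The map $\mathcal N$ is self-adjoint too. Since $\mathcal G^{1/2}\mathcal N\mathcal G^{1/2}$ is similar to $\mathcal G\mathcal N$, its eigenvalues are at most $1$. Therefore
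\[
 \frac{\ES K^2-\tr H^2}{b}=\ip{I,\mathcal N(I)}\le\ip{I,\mathcal G^{-1}(I)}=\sum_h\frac1{G(h,h)},
\]
where eigenvalues are counted with multiplicity. As $\omega\to1$,
\[
 \frac1{G(h,h)}\to\frac{(1-\beta)^2\bigl((1+\beta)^2-(1+\beta-ch)^2\bigr)}{c^2(1-\beta^2)}=\frac{2h}\eta-\mu h^2 .
\]
It follows that
\[
 \ES K^2\le\frac{2b}\eta\tr H+(1-b\mu)\tr H^2 .
\]
If $b\mu\ge1$, we drop the last term. Otherwise we use $\tr H^2\le2\tr H/(\eta\mu)$, which follows from~\eqref{eq:top}. In both cases $\ES K^2\le B\,\ES K$. Since $(\ES K)^2\le\ES K^2$, we obtain $\ES K\le B$ and $\ES K^2\le B^2$. The last claim follows by averaging the first sum in~\eqref{eq:K}. \qed

\medskip
Our examples use the following partial converse.
\begin{lemma}\label{lem:sufficient}
Let $\beta_1=0$ and $K_{\max}=\max_iK(x_i)$. An interpolator is stable if
\[
 (1-1/b)\norm H+K_{\max}/b\le2/\eta .
\]
This holds if $K_{\max}\le2/\eta$. It also holds if $K_{\max}\le B/2$ and $\norm H\le K_{\max}/b$.
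\end{lemma}
\begin{proof}
We have
\[
 \E H_t^2=\Bigl(1-\frac1b\Bigr)H^2+\frac1{bn}\sum_iK(x_i)g_ig_i^\top\preceq\frac2\eta H .
\]
Hence $\E(I-\eta H_t)^2\preceq I$, and $\E\norm{\Delta_t}^2$ is nonincreasing in the coordinates of~\eqref{eq:second}. The two special cases follow from $\norm H\le K_{\max}$ and $B=2b/\eta$, respectively.
\end{proof}

\section{Proof of Theorem~\ref{thm:pruned}}
\label{proof:pruned}
We use two standard results.
\begin{itemize}[leftmargin=*]
\item \emph{Relative deviations}~\cite[Theorem 5.1]{bbl}. Suppose that a class of sets has at most $\Pi$ traces on any $2n$ points, and put $\alpha=\log(8\Pi/\delta)/n$. With probability at least $1-\delta$, the true and empirical probabilities $\pi,\hat\pi$ of every set in the class satisfy $|\pi-\hat\pi|\le2\sqrt{\alpha\max\{\pi,\hat\pi\}}$.
\item \emph{Warren's bound}, in the form given in~\cite{goldberg}. Any $N$ real polynomials of degree at most $D$ in $k$ variables have at most $(8eDN)^k$ sign patterns in $\{-,0,+\}^N$.
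\end{itemize}

\begin{lemma}\label{lem:uniform}
For $r\ge1$, let $\mathcal F_r$ consist of the functions
\[
 \ell_f,\qquad \ell_f^2,\qquad \ell_f-\ell_g,\qquad \min\{|f|,1\},\qquad y\min\{|f|,1\},
\]
where $f$ and $g$ are networks with at most $r$ neurons. With probability at least $1-1/n$, for all $r\ge1$ and all $\varphi\in\mathcal F_r$,
\[
 |\ED\varphi-\ES\varphi|\le C\sqrt{r\varrho\,\min\{\ED|\varphi|,\ES|\varphi|\}}+Cr\varrho .
\]
\end{lemma}
\begin{proof}
Consider the sets $\{\varphi>z\}$ and $\{-\varphi>z\}$ with $\varphi\in\mathcal F_r$ and $z\in[0,1]$. On $2n$ points, the $2r$ neurons have at most $(2n+1)^{2rd}$ joint activation patterns. Fix one pattern. Then the values of $f$ and $g$ at these points are quadratic polynomials in $2r(d+1)$ parameters. Membership of each point is determined by the signs of $O(1)$ polynomials of degree at most four in these parameters and $z$. Warren's bound gives $\log\Pi\le Crd\log n$.

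Apply the relative deviation bound with $\delta=2^{-r}/n$, so that $\alpha\le Cr\varrho$, and take a union bound over $r$. The bound implies $|\sqrt\pi-\sqrt{\hat\pi}|\le2\sqrt\alpha$, and hence
\[
 |\pi-\hat\pi|\le2\sqrt{\alpha\min\{\pi,\hat\pi\}}+4\alpha .
\]
Since $|\varphi|\le1$, the claim follows by integrating over $z\in[0,1]$ for the positive and negative parts of $\varphi$ and applying Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pruned}]
Work on the event of Lemma~\ref{lem:uniform}. Put $v_*=\varrho/B$ and $\mathcal E=B^2\psi(v_*)$. Assumption~\ref{as:rule} gives $\psi(v)\ge v$ for $v\le1$. If $\varrho>1$, then $\mathcal E\ge B^2\psi(1/B)\ge1$ and there is nothing to prove. Otherwise $\mathcal E\ge B\varrho\ge\varrho$.

Each retained neuron has $v_j/\psi(v_j)\ge v_*/\psi(v_*)$. By Theorem~\ref{thm:activation}, the number of retained neurons is at most $B\psi(v_*)/v_*=\mathcal E/\varrho$. So $\ell_f^2\in\mathcal F_r$ for some $r\ge1$ with $r\varrho\le\mathcal E$.

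Each deleted neuron has $\psi(v_j)\le\psi(v_*)$. Since $\theta$ interpolates, \eqref{eq:tail} and Theorem~\ref{thm:activation} give
\[
 \ES\,\ell_f^2\le\ES(f-f_\theta)^2\le\tfrac12\psi(v_*)\,\ES K^2\le\tfrac12\mathcal E .
\]
Lemma~\ref{lem:uniform} now yields $\ED\,\ell_f^2\le C\mathcal E$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{proof:lower}
Choose $c>0$ with $dn\,c^2/\psi(c^2)\le1$. Let $u$ be uniform on $[0,1]$, and set
\[
 x=(1,cu,cu^2,\dots,cu^{d-1}),\qquad y=1 .
\]
For $l\ge2$ we have $(x_i)_l^2\le n\,\ES(x)_l^2$ and $\ES(x)_l^2\le c^2$. Assumption~\ref{as:rule} therefore gives
\[
 \norm{x_i}_{Q^{-1}}^2\le1+dn\,c^2/\psi(c^2)\le2 .
\]

The sample values $u_i$ are almost surely distinct. Let $r=\lfloor(d-1)/2\rfloor\ge d/4$. Split the sample into $\lceil n/r\rceil$ groups whose sizes differ by at most one. Each size lies between $r/4\ge d/16$ and $r$. Put $z=4/\sqrt B$. For each group $J$, take one neuron with
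\[
 \ip{w_J,x}=z-\Lambda\prod_{i\in J}(u-u_i)^2,\qquad a_J=1/z .
\]
Such a $w_J$ exists because the polynomial has degree at most $d-1$. Choose $\Lambda$ so large that each preactivation is negative at all training points outside its group, and so large that the union of the active regions has probability at most $1/10$. The network interpolates. Every subnetwork outputs $0$ with probability at least $9/10$.

It remains to check stability. We have $v_J=z^2|J|/n\ge d/(nB)$, so
\[
 K(x_i)\le\frac{16}{B\,\psi(d/(nB))}+\frac B8\le\frac B4+\frac B8\le\frac B2 .
\]
Gradients from different groups have disjoint supports. Hence $\norm H\le(r/n)K_{\max}\le K_{\max}/b$, and Lemma~\ref{lem:sufficient} applies. \qed

\section{Proof of Theorem~\ref{thm:balanced}}
\label{proof:balanced}

\paragraph{A weighted path norm.}
Let $\theta$ be a balanced stable interpolator, and let $q_j=\ES\,\one\{h_j>0\}$. If $q_j=0$, then $v_j=0$, and balance forces $w_j=0$. We discard these neurons, so that $q_j\ge1/n$. Define
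\[
 \alpha_j=R|a_j|\,\norm{w_j}_Q,\qquad \varphi_j=\frac{h_j}{R\norm{w_j}_Q}.
\]
Then $f_\theta=\sum_j\pm\alpha_j\varphi_j$, and $0\le\varphi_j\le1$ on the support of $\mathcal D$. Balance gives
\[
 v_j\le R^2\norm{w_j}_Q^2\,q_j\le R^2v_j^pa_j^2q_j,
\]
so $v_j^{p/2}\le(R^2a_j^2q_j)^\gamma$. Using balance once more,
\[
 \alpha_j\le Ra_j^2v_j^{p/2}\le R^{1+2\gamma}|a_j|^{2+2\gamma}q_j^\gamma .
\]
Since $\psi(1)=1$, equation~\eqref{eq:K} and Theorem~\ref{thm:activation} give
\[
 \sum_j|a_j|^{2+2\gamma}q_j\le\ES\Bigl(\sum_ja_j^2\one\{h_j>0\}\Bigr)^{1+\gamma}\le\ES K^{1+\gamma}\le B^{1+\gamma}.
\]
As $\gamma\le1/2$ and $q_j\ge1/n$, we conclude that
\begin{equation}\label{eq:path}
 \sum_j\alpha_j\sqrt{q_j}\le R^{1+2\gamma}B^{1+\gamma}n^{1/2-\gamma}.
\end{equation}

\paragraph{Proof of (i).}
Let $\varphi_w(x)=\min\{\max\{\ip{w,x},0\},1\}$. The class
\[
 \mathcal H=\Bigl\{\frac{\varphi_w}{\sqrt{\ED\varphi_w+\varrho}}:\ w\in\R^d\Bigr\}
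\]
does not depend on $S$. On the support of $\mathcal D$, each $\varphi_j$ equals some $\varphi_w$. On the event of Lemma~\ref{lem:uniform},
\[
 \ED\varphi_j+\varrho\le C(q_j+\varrho)\le Cq_j\,d\log n .
\]
By~\eqref{eq:path}, $f_\theta$ then agrees on the support with a linear combination of elements of $\mathcal H$ whose absolute coefficients sum to at most the fixed number
\[
 A=C\sqrt{d\log n}\;R^{1+2\gamma}B^{1+\gamma}n^{1/2-\gamma}.
\]

We next bound $\mathfrak R=\E\sup_{g\in\mathcal H}|\frac1n\sum_i\varepsilon_ig(x_i)|$, where the $\varepsilon_i$ are independent uniform signs and the expectation includes the sample. Apply Lemma~\ref{lem:uniform} to the pairs $(x_i,\varepsilon_i)$ and the mean-zero functions $\varepsilon\varphi_w(x)$. It shows that the supremum is at most $C\sqrt\varrho$ with probability at least $1-1/n$. The supremum is always at most $\varrho^{-1/2}$, and $\varrho\ge(\log2)/n$. Hence $\mathfrak R\le C\sqrt\varrho$.

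The loss $\ell_f$ takes values in $[0,1]$ and is $1$-Lipschitz in $f(x)$. By the Rademacher bound and the contraction lemma~\cite[Theorem 3.3 and Lemma 5.7]{mohri}, with probability at least $1-1/n$ every combination $f$ as above satisfies
\[
 \ED\,\ell_f\le\ES\,\ell_f+2A\mathfrak R+\sqrt{\frac{\log n}{2n}} .
\]
For an interpolator the first term vanishes. The other two terms are at most $CR^{1+2\gamma}B^{1+\gamma}n^{-\gamma}d\log n$.

\paragraph{Proof of (ii).}
Let $\sigma$ be uniform on $\{\pm1\}^{d-1}$, and let $x=(1,c\sigma)$ with $c^{2-2p}=1/(d-1)$. The matrix $Q$ is then deterministic, and $Q^{-1/2}x=(1,\sigma/\sqrt{d-1})$ has norm $\sqrt2$. For $a>0$, put
\[
 z(a)=\Bigl(\frac{a^2}{5n^p}\Bigr)^{1/(2-2p)} .
\]
Take the largest $a\le\sqrt{B/5}$ with $a\,z(a)\le1$. Write $z=z(a)$, and let the label be the constant $y=az$. Then
\[
 y=\min\Bigl\{1,\ (B/5)^{1+\gamma}\,5^{-1/(2-2p)}n^{-\gamma}\Bigr\}\ge5^{-5/2}\min\{1,B^{1+\gamma}n^{-\gamma}\}.
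\]

Give training point $i$ a neuron with outgoing weight $a$ and
\[
 \ip{w_i,x}=z\Bigl(\frac{2\ip{\sigma_i,\sigma}}{d-1}-1\Bigr).
\]
By Hoeffding's inequality, this is nonnegative at an independent point with probability at most $e^{-(d-1)/8}\le n^{-3}$. So with probability at least $1-1/n$, each neuron has negative preactivation at every other training point.

On this event the network interpolates, $v_i=z^2/n$, and $\norm{w_i}_Q^2=5z^2=v_i^pa^2$. The network is therefore balanced. The gradients at different training points are orthogonal, and
\[
 K(x_i)=z^{2-2p}n^p+2a^2=\tfrac{11}5a^2\le B/2 .
\]
Thus $\norm H=K_{\max}/n\le K_{\max}/b$, and Lemma~\ref{lem:sufficient} gives stability. A fresh point activates no neuron with probability at least $1-n^{-2}\ge3/4$. Hence $\ED\,\ell_{f_\theta}\ge3y/4$, and $\frac34\cdot5^{-5/2}\ge1/75$. \qed

\section{Proof of Theorem~\ref{thm:trajectory}}
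\label{proof:trajectory}
Let $\kappa_t$ be the average of $\norm{\nabla_\theta f_{\theta_t}(x)}_{P_t^{-1}}^2$ over the batch of step $t$. The entry of $V_t$ for a bias is at most $1$. So~\eqref{eq:K} and~\eqref{eq:tail} remain valid with the entries of $V_t$ in place of the full-sample variances. Also, $V_t\ge\beta_2V_{t-1}$ implies
\begin{equation}\label{eq:slow}
 P_t\succeq\sqrt{\beta_2}\,P_{t-1},\qquad\text{where }P_0=\epsilon I .
\end{equation}
For fixed $S$ and $T$ the algorithm has finitely many outcomes, so all expectations are finite.

\begin{lemma}\label{lem:fdr}
$\ET\kappa_t\le B_T$.
\end{lemma}
\begin{proof}
Put $\Phi_t=\norm{\theta_{t+1}}_{P_t}^2$, $I_t=\ip{\theta_t,\mathbf m_t}$ and $e_t=\norm{\mathbf m_t}_{P_t^{-1}}^2$, with $I_0=e_0=0$. Expanding the update and using~\eqref{eq:slow},
\[
 \Phi_t=\norm{\theta_t}_{P_t}^2-2\eta I_t+\eta^2e_t\ge\beta_2\Phi_{t-1}-2\eta I_t+\eta^2e_t .
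\]
Summing over $t$ and dropping $\Phi_0\ge0$ gives
\begin{equation}\label{eq:energy}
 \eta^2\,\ET e_t\le M\Bigl(1-\beta_2+\frac1T\Bigr)+2\eta\,\ET I_t .
\end{equation}

We first bound $I_t$. Since $\ip{\theta_t,\mathbf m_{t-1}}=I_{t-1}-\eta e_{t-1}$,
\[
 I_t\le\beta_1I_{t-1}+(1-\beta_1)\ip{\theta_t,\mathbf g_t}.
\]
Homogeneity gives $\ip{\theta,\nabla_\theta f_\theta}=2f_\theta$. Let $L_t=\E\,\ES(f_{\theta_t}-y)^2$. Because $|y|\le1$,
\[
 \E\ip{\theta_t,\mathbf g_t}=2\,\E\,\ES\bigl[(f_{\theta_t}-y)f_{\theta_t}\bigr]\le2\bigl(L_t+\sqrt{L_t}\bigr).
\]
Unroll the recursion for $I_t$ and sum over $t$. Each of these nonnegative upper bounds receives total weight at most $1$. By concavity, $\ET I_t\le2(\bar L+\sqrt{\bar L})$.

To bound $e_t$ from below, condition on the past and on the batch indices. This fixes $P_t$ and leaves the $\xi_k$ independent and centered. The variance that they contribute to $\mathbf m_t$ gives
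\[
 \E e_t\ge\frac{(1-\beta_1)^2s^2}{b}\,\E\kappa_t .
\]
Substituting both estimates in~\eqref{eq:energy} proves the lemma.
\end{proof}

\paragraph{Bound on the activations.}
Let $N_{t,j}=V_{t,j}/\psi(V_{t,j})$ and $N_t=\sum_jN_{t,j}$. Then $N_{t,j}\ge0$ and
\begin{equation}\label{eq:Nsigma}
 \sqrt{V_{t,j}}-\epsilon\le N_{t,j}\le\sqrt{V_{t,j}} .
\end{equation}
By~\eqref{eq:slow} and~\eqref{eq:K},
\begin{equation}\label{eq:N} N_{t,j}\le\sqrt{\beta_2}\,N_{t-1,j}+(1-\beta_2)\frac{A_{t,j}}{\psi(V_{t,j})},
 \qquad \sum_j\frac{A_{t,j}}{\psi(V_{t,j})}\le\kappa_t .
\end{equation}
Sum over $j$ and $t$, and use $N_0=0$ and $(1-\beta_2)/(1-\sqrt{\beta_2})\le2$. This gives
\begin{equation}\label{eq:Navg}
 \ET N_{t-1}\le\ET N_t\le2B_T .
\end{equation}
Together with~\eqref{eq:Nsigma}, it proves the first claim.

\paragraph{Bound on the pruning error.}
Fix any $\tau'\ge\tau$. A neuron retained in $f_t^{\tau'}$ has $N_{t-1,j}\ge\tau'/2$, because $\tau'\ge\epsilon$. By~\eqref{eq:Navg}, the number $r_t(\tau')$ of retained neurons satisfies
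\begin{equation}\label{eq:count}
 \ET\,r_t(\tau')\le4B_T/\tau' .
\end{equation}
For a deleted neuron, \eqref{eq:Nsigma} and~\eqref{eq:N} give
\[
 \psi(V_{t,j})\le N_{t,j}+2\epsilon\le3\tau'+(1-\beta_2)\kappa_t .
\]
Let $\Gamma_t^{\tau'}(x)=\min\{1,\sum_j|a_j|h_j(x)\}$, where the sum runs over the deleted neurons of $\theta_t$. By~\eqref{eq:tail}, the batch average of $\Gamma_t^{\tau'}$ is at most
\[
 \min\bigl\{1,\ 2\kappa_t\sqrt{\tau'}+\kappa_t^{3/2}\sqrt{1-\beta_2}\bigr\}
 \le2\kappa_t\sqrt{\tau'}+\kappa_t(1-\beta_2)^{1/3}\le3\kappa_t\sqrt{\tau'} .
\]
Here we used $\min\{1,z\}\le z^{2/3}$ and $\tau'\ge(1-\beta_2)^{2/3}$. The function $\Gamma_t^{\tau'}$ is determined before the batch is drawn, so its batch average is an unbiased estimate of its training average. Thus
\begin{equation}\label{eq:prune}
 \ET\,\ES\,\Gamma_t^{\tau'}\le3B_T\sqrt{\tau'} .
\end{equation}

\paragraph{Bound on the generalization gap.}
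Work on the event of Lemma~\ref{lem:uniform}, which depends only on $S$. Put $\tau_i=2^i\tau$ and
\[
 \varphi_{t,i}=\ell_{f_t^{\tau_i}}-\ell_{f_t^{\tau_{i+1}}} .
\]
For large $i$, $f_t^{\tau_i}$ is the zero network. So $\ell_{f_t^\tau}=\ell_0+\sum_{i\ge0}\varphi_{t,i}$, where $\ell_0$ is the loss of the zero network. We have $|\varphi_{t,i}|\le\Gamma_t^{\tau_{i+1}}$. Moreover, $\varphi_{t,i}$ vanishes if $r_t(\tau_i)=0$ and belongs to $\mathcal F_{r_t(\tau_i)}$ otherwise. Lemma~\ref{lem:uniform}, the Cauchy--Schwarz inequality, \eqref{eq:count} and~\eqref{eq:prune} give
\[
 \ET\,|\ED\varphi_{t,i}-\ES\varphi_{t,i}|\le CB_T\bigl(\sqrt\varrho\,\tau_i^{-1/4}+\varrho/\tau_i\bigr).
\]
Since $\varrho\le\tau^{3/2}$, these two geometric series sum to at most $CB_T\sqrt\tau$. Next,
\[
 |\ED\ell_0-\ES\ell_0|\le\min\{1,C(\sqrt\varrho+\varrho)\}\le C\varrho^{1/3}\le C\sqrt\tau .
\]
Finally, $|\ell_{f_t^\tau}-\ell_{f_{\theta_t}}|\le\Gamma_t^\tau$. By~\eqref{eq:prune}, replacing the training error of $f_t^\tau$ by that of $f_{\theta_t}$ costs at most $3B_T\sqrt\tau$. The total is at most $C(1+B_T)\sqrt\tau$, which proves the second claim. \qed

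\section{Proof of Proposition~\ref{prop:sgd}}
\label{proof:sgd}
All inputs satisfy $1\le\norm x\le\sqrt3$. Give training point $i$ a neuron with
\[
 a_i=\norm{x_i}^{-1/2},\qquad \ip{w_i,x}=\norm{x_i}^{1/2}-\Lambda(u-u_i)^2 .
\]
Choose $\Lambda$ so large that the intervals $\mathcal I_i=\{u:\Lambda(u-u_i)^2\le6\}$ are disjoint and have total length at most $1/10$. Write $z_i=\ip{w_i,x_i}$ and $F_i=a_iz_i$. We show by induction that, at all times,
\[
 z_i=\norm{x_i}\,a_i>0,\qquad |F_i-1|\le s,
\]
and $w_i$ differs from its initial value by a multiple of $x_i$.

These properties hold initially. They imply $z_i=\sqrt{F_i\norm{x_i}}\in(0,2)$, so the preactivation of neuron $i$ at any input has changed by less than $2\sqrt3<4$. The neuron is therefore inactive outside $\mathcal I_i$. In particular, a step on example $i$ changes only neuron $i$, and it moves $w_i$ along $x_i$.

Let $\tilde y=1+\xi$ be the noisy label, and let $\nu=\eta\norm{x_i}<1/4$. The step multiplies both $a_i$ and $z_i$ by $1-\nu(F_i-\tilde y)>0$. Hence it sends $F_i$ to $\phi(F_i)$, where
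\[
 \phi(F)=F\bigl(1-\nu(F-\tilde y)\bigr)^2 .
\]
On $[1-s,1+s]$ we have $|F-\tilde y|+2F\le4$, so
\[
 \phi'(F)=\bigl(1-\nu(F-\tilde y)\bigr)\bigl(1-\nu(F-\tilde y)-2\nu F\bigr)>0 .
\]
Also, $\phi(\tilde y)=\tilde y$, and $\phi(F)-F$ has the sign of $\tilde y-F$. So $\phi(F_i)$ lies between $F_i$ and $\tilde y$, which completes the induction.

The iterates are thus uniformly bounded, and every training error is at most $s$. Every subnetwork vanishes outside $\bigcup_i\mathcal I_i$, so its test error is at least $9/10$. \qed

\end{document}
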